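\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\begin{document}

\title{Spurious Local Minimizers in Differential Graph Learning: A Linear Sample-Size Barrier for SCAD but Not for Log-Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many samples are needed for the non-convex penalized D-trace loss to have a single local minimizer. The differential graph has $p$ nodes with $m$ attributes each, and there are $n$ samples per group. For the SCAD penalty we prove a lower bound of order $p$. In a well-conditioned model with one changed edge, the objective has a strict local minimizer with about $n/m$ false edges when $\ln p\ll n\le cp$, and this order is sharp. The log-sum penalty escapes the bound, even when the two penalties have the same maximal concavity. For general well-conditioned models with a fixed number of changed edges, it has exactly one local minimizer at a sample size polylogarithmic in $p$. No side constraint is imposed, although the objective is unbounded below. We also show that this result cannot be extended to all stationary points or to global minimizers, and that it fails in a window at $n=mp$.
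\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{differential} graph records where two Gaussian graphical models differ. Let $x,y\in\mathbb R^{mp}$ be zero-mean Gaussian vectors, each made of $p$ nodes with $m$ attributes, and let $\Omega_x^*,\Omega_y^*$ be their precision matrices. Nodes $k$ and $l$ are joined when the $(k,l)$th $m\times m$ block of $\Delta^*=\Omega_y^*-\Omega_x^*$ is nonzero. A sparse difference can be estimated directly even if both precision matrices are dense \cite{ZCL}. A common way is to minimize a penalized quadratic function called the D-trace loss \cite{Yuan,Jiang,T24}.

Tugnait \cite{T25} combines this loss with the smoothly clipped absolute deviation (SCAD) penalty \cite{FL} or the log-sum penalty \cite{CWB}. Theorem 1 of \cite{T25} states that any stationary point is accurate and has no false edges. Theorem 2 of \cite{T25} states that this point is the unique minimizer. For a fixed number of edges, both are stated for $n$ of order $\ln p$. The proofs construct one good stationary point and show that it is unique among matrices with the true support. An algorithm does not know that support. We study how many samples are needed before the restriction can be dropped, and find very different answers for the two penalties.

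\subsection{Related Work}
Non-convex penalties for single-attribute differential graphs were studied in \cite{XG}. General guarantees for local solutions restrict the solutions under consideration. Loh and Wainwright \cite{LW15,LW17} cover all stationary points within a norm ball that contains the truth. The results of \cite{ZZ,WKL} concern local solutions already known to be sparse, and those of \cite{FXZ,FZ} concern solutions reached from a suitable starting point. Liu et al.\ \cite{LYLY} use second-order necessary conditions in penalized regression, together with a bound on the objective value. We also use a second-order condition, but need none of these restrictions.

On the negative side, \cite{ZWJ} constructs a regression design with bad local minimizers for separable penalties. For SCAD-penalized least squares, any interpolating vector with large coordinates is a local minimizer. That observation does not carry over to the D-trace loss, whose linear term is not orthogonal to the null space of its Hessian. The same feature is known to make penalized score matching losses unbounded below \cite{YDS}.

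Our proofs borrow several ideas. These are the primal-dual witness method \cite{RWRY}, the quotient property of Gaussian matrices \cite{Woj}, and random sparsification of matrices \cite{AM}. Lemma 4 is a Gaussian, Euclidean-norm analogue of the isometry for distributed-sparse matrices in \cite{DSBN}. Treating heavy rows and columns separately is familiar from the testing of tensor product codes \cite{DSW}.

\subsection{Our Contributions}
We exhibit a model with one changed edge that meets the hypotheses of both theorems of \cite{T25} once $n\ge C\ln p$. With the tuning parameter of \cite{T25}, the following hold in this model.
\begin{itemize}
\item SCAD needs $n$ of order $p$ to have a unique local minimizer, and this order suffices (Theorem 1).
\item Log-sum has a unique local minimizer for $n\ge C\ln^{13}p$, provided $|n-mp|\ge p^{11/12}\ln^2p$. This follows from a result for general models that needs no irrepresentability condition (Theorem 2).
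\item For $\ln p\ll n<mp$, both objectives are unbounded below and have stationary points with false nonzero blocks. At $n=mp$, log-sum has a second local minimizer (Theorem 3).
\end{itemize}
Thus the two theorems of \cite{T25} do not hold as stated in high dimensions. Read as statements about local minimizers, they can be repaired at a polylogarithmic cost for log-sum, but not for SCAD.

\subsection{Outline and Notation}
Sec.\ II defines the objective and the example, and Sec.\ III states the results. Theorems 1, 2 and 3 are proved in Appendices A, B and C.

Put $N=mp$ and $[p]=\{1,\dots,p\}$. The spectral norm, Frobenius norm and trace inner product are $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. If $M$ has full column rank, $M^+=(M^\top M)^{-1}M^\top$. For $A\in\mathbb R^{N\times N}$ and a position $g=(k,l)\in[p]^2$, $A^{(g)}=A^{(kl)}$ is the corresponding $m\times m$ block. We write
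\[
|A|_1=\sum_g\|A^{(g)}\|_F,\qquad |A|_\infty=\max_g\|A^{(g)}\|_F,
\]
and $|A|_0$ for the number of nonzero blocks. The matrix $A_T$ keeps the blocks in $T\subseteq[p]^2$ and is zero elsewhere. Positive constants $c,C$ may change from line to line. They depend only on $m$ and on other parameters declared fixed. W.h.p.\ means with probability tending to one as $p\to\infty$.

\section{Penalized D-Trace Loss}
We observe $n$ independent samples from each group, with covariances $\Sigma_x^*=(\Omega_x^*)^{-1}$ and $\Sigma_y^*=(\Omega_y^*)^{-1}$. Let $X,Y\in\mathbb R^{n\times N}$ be the two independent data matrices \emph{divided by} $\sqrt n$. Thus $\hat\Sigma_x=X^\top X$ and $\hat\Sigma_y=Y^\top Y$. We write $X_k$ for the $m$ columns of node $k$, and $X_K$ for the columns of a set $K$ of nodes. The objective of \cite{T25}, defined on all of $\mathbb R^{N\times N}$, is
\[
L_\lambda(\Delta)=L(\Delta)+\sum_g\rho_\lambda(\|\Delta^{(g)}\|_F),\qquad
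L(\Delta)=\tfrac12\|X\Delta Y^\top\|_F^2-\langle\Delta,\hat\Sigma_x-\hat\Sigma_y\rangle .
\]
Here $\rho_\lambda(0)=0$ and, for $u>0$,
\[
\rho_\lambda'(u)=\min\Big\{\lambda,\frac{(a\lambda-u)_+}{a-1}\Big\}\ \ \text{(SCAD)},\qquad
\rho_\lambda'(u)=\frac{\lambda\epsilon}{\epsilon+u}\ \ \text{(log-sum)}.
\]
The penalty becomes convex on adding $\frac\mu2\|\Delta\|_F^2$, where the maximal concavity $\mu$ is $1/(a-1)$ for SCAD and $\lambda/\epsilon$ for log-sum.

A point $\Delta$ is \emph{stationary} if $|\nabla L(\Delta)|_\infty\le\lambda$ and, for every nonzero block,
\begin{equation}\label{kkt}
\nabla L(\Delta)^{(g)}=-\rho_\lambda'(\|\Delta^{(g)}\|_F)\,\Delta^{(g)}/\|\Delta^{(g)}\|_F .
\end{equation}
Every local minimizer is stationary. Let $S\subseteq[p]^2$ be the block support of $\Delta^*$, let $s=|S|$, and put
\[
\xi=\nabla L(\Delta^*)=\hat\Sigma_x\Delta^*\hat\Sigma_y-\hat\Sigma_x+\hat\Sigma_y .
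\]

Our example is the \emph{single-edge model}
\begin{equation}\label{model}
\Omega_x^*=I,\qquad \Omega_y^*=I+\Delta^*,\qquad \Delta^{*(12)}=\Delta^{*(21)}=\theta I_m,\qquad \theta=\frac1{4m},
\end{equation}
with all other blocks of $\Delta^*$ zero. Put $\nu=m\sqrt{\ln p/n}$.

We check the hypotheses of \cite{T25} for this model. The population Hessian $\Gamma^*$ is the map $A\mapsto A\Sigma_y^*$, and $\Gamma^*_{S,S}=(1-\theta^2)^{-1}I$. For $e\notin S$, the matrix $\Gamma^*_{e,S}(\Gamma^*_{S,S})^{-1}$ vanishes unless $e$ is $(1,1)$ or $(2,2)$. In those cases it has the single nonzero block $-\theta I_{m^2}$. So the irrepresentability condition holds with $\alpha=3/4$. The product of the smallest eigenvalues of $\Sigma_x^*$ and $\Sigma_y^*$ is at least $4/5$. Hence, for $a\ge3$ or fixed $\epsilon$, all hypotheses of \cite[Theorems 1 and 2]{T25} hold when $n\ge C\ln p$. The tuning parameter prescribed there lies between $800\nu$ and $C\nu$.

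\section{Theoretical Analysis}
We begin with the lower bound. The parameters $n,\lambda,a$ may depend on $p$.

\emph{Theorem 1}. Fix $m\ge1$ and consider model \eqref{model} with the SCAD penalty. Suppose that
\[
n/\ln p\to\infty,\qquad 30\nu\le\lambda\le1,\qquad 3\le a\le\sqrt n/\lambda .
\]
There is $c_m>0$ such that the following hold w.h.p.
\begin{itemize}
\item[(i)] Exactly one stationary point is supported on $S$, and it is a strict local minimizer.
\item[(ii)] If $n\le c_mp$ and $m$ divides $n$, there is another strict local minimizer. Outside $S$ it has exactly $n/m$ nonzero blocks. They lie in one block column, and each has Frobenius norm greater than $\sqrt n$.
\item[(iii)] If $n\ge100mp$, the point in (i) is the only stationary point. $\ \bullet$
\end{itemize}

\emph{Remark 1}. It is suggested in \cite[Remark 2]{T25} that SCAD may need a large value of $a$. Theorem 1 allows $a=1+\epsilon/\lambda$, at which SCAD and log-sum have the same $\mu$. So no condition on $\mu$ alone accounts for the difference between Theorems 1 and 2. $\ \Box$

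For log-sum, define the curvature along the ray through $\Delta$:
\begin{equation}\label{psi}
\psi(\Delta)=\frac{d^2}{dt^2}L_\lambda(t\Delta)\Big|_{t=1}
=\|X\Delta Y^\top\|_F^2-\lambda\epsilon\sum_g\Big(\frac{\|\Delta^{(g)}\|_F}{\epsilon+\|\Delta^{(g)}\|_F}\Big)^2 .
\end{equation}
It is nonnegative at every local minimizer. For $n\ne N$ put
\[
\delta=\frac{|n-N|}{\max\{n,N\}},\qquad H=\Big(\frac{\ln p}{\delta}\Big)^6 .
\]

\emph{Theorem 2}. Fix $m$ and $\kappa$. Let $p\ge3$, $s\ge1$ and $n\ne N$, and let $\Sigma_x^*,\Sigma_y^*$ be any covariances with eigenvalues in $[1/\kappa,\kappa]$. With probability at least $1-Ce^{-c\delta^2n}$, the following hold for the log-sum penalty, simultaneously for all $\lambda,\epsilon>0$ such that
\begin{equation}\label{cond}
2|\xi|_\infty\le\lambda\le\frac{\epsilon}{CH},\qquad
n\ge CH\Big(s+\frac{\|\Delta^*\|_F^2}{\lambda\epsilon}\Big)\ln p .
\end{equation}
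\begin{itemize}
\item[(i)] $L_\lambda$ has exactly one local minimizer $\hat\Delta$ in $\mathbb R^{N\times N}$. It is strict, $|\hat\Delta|_0\le Cs$, and $\|\hat\Delta-\Delta^*\|_F\le C\lambda\sqrt s$.
\item[(ii)] Every other stationary point $\Delta$ has $\psi(\Delta)<0$ and $|\Delta|_0>cn/\ln p$.
\end{itemize}
Moreover, if $n\ge Cs\ln p$, then $|\xi|_\infty\le C\sqrt{\ln p/n}$ with probability at least $1-C/p$. $\ \bullet$

\emph{Remark 2. Sample Size}. Fix $s$ and $\epsilon$, and let $\lambda$ be a large constant times $\sqrt{\ln p/n}$. Then \eqref{cond} reduces to $\delta^{12}n\ge C\ln^{13}p$. For large $p$, this holds if $n\ge C\ln^{13}p$ and $|n-mp|\ge p^{11/12}\ln^2p$. In model \eqref{model}, any fixed multiple of $\nu$ that is at least $30\nu$ will do, by Lemma 2. $\ \Box$

\emph{Remark 3}. The sign of \eqref{psi} tells, from the data alone, whether a computed stationary point is $\hat\Delta$. By (ii), any stationary point supported on $S$ equals $\hat\Delta$. So whenever the construction of \cite[Appendix A]{T25} also applies, its support recovery guarantee holds for the unique local minimizer. $\ \Box$

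The next result shows that Theorem 2 must be confined to local minimizers and must exclude $n$ near $mp$.

\emph{Theorem 3}.
\begin{itemize}
\item[(i)] Let $n<N$. For any positive definite covariances and either penalty, almost surely $\inf L_\lambda=-\infty$. Also almost surely, for every strict local minimizer there is a stationary point with a larger objective value.
\item[(ii)] Consider model \eqref{model} with the log-sum penalty, fixed $\epsilon$ and $\lambda\ge30\nu$. If $n\ge N$ and $(n-N+1)\lambda\ln p\to0$, then w.h.p.\ $L_\lambda$ has at least two local minimizers. $\ \bullet$
\end{itemize}

\emph{Remark 4}. In model \eqref{model} with the tuning of \cite{T25} and $n\gg\ln p$, the proof of Theorem 1(i) covers both penalties. The extra stationary point in Theorem 3(i) is therefore not supported on $S$. The coercivity argument of \cite{T25} rests on its Lemma 1(i), which cannot hold for $n<N$ because the $N^2\times N^2$ Hessian has rank $n^2$. $\ \Box$

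\emph{Remark 5}. For $\lambda$ of order $\nu$, Theorem 3(ii) covers $0\le n-mp\ll\sqrt p/\ln^{3/2}p$. So for log-sum, uniqueness holds, then fails, then holds again as $n$ grows. We do not determine the exact width of the exceptional window, and we do not claim that the exponent 13 is optimal. $\ \Box$

\section{Conclusions}
A unique local minimizer of the penalized D-trace loss requires order $p$ samples with SCAD, and only polylogarithmically many with log-sum. The reason is that log-sum stays strictly concave at every scale. Each large block lowers the curvature \eqref{psi} by an amount of order $\lambda\epsilon$. At a stationary point, the loss can restore only $\lambda^2$ per block, up to logarithmic factors. SCAD is flat on large blocks and has no such effect. These results describe the objective for large $p$ and equal sample sizes. They do not say that a particular algorithm reaches the spurious minimizers.

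\appendices
\section{Technical Lemmas and Proof of Theorem 1}
We use the following standard bound \cite{DS}. For $j\ge k$, all singular values of a $j\times k$ standard Gaussian matrix lie in
\begin{equation}\label{ds}
[\sqrt j-\sqrt k-u,\ \sqrt j+\sqrt k+u]\quad\text{with probability at least }1-2e^{-u^2/2}.
\end{equation}

\emph{Lemma 1}. Let $\Delta$ be a strict local minimizer of $L_\lambda$ among matrices supported on $T$. If $\|\nabla L(\Delta)^{(g)}\|_F<\lambda$ for all $g\notin T$, then $\Delta$ is a strict local minimizer in $\mathbb R^{N\times N}$. $\ \bullet$

\emph{Proof}. The loss $L$ is convex with continuous gradient, and $\rho_\lambda(u)/u\to\lambda$ as $u\downarrow0$. Hence there is $b>0$ such that $L_\lambda(\Delta+D)\ge L_\lambda(\Delta+D_T)+b|D_{T^c}|_1$ for all small $D$. $\ \blacksquare$

\emph{Lemma 2}. Consider model \eqref{model} with $n/\ln p\to\infty$, and put $E_x=\hat\Sigma_x-I$ and $E_y=\hat\Sigma_y-\Sigma_y^*$. W.h.p., $|E_x|_\infty\le4\nu$, $|E_y|_\infty\le4\nu$ and $|\xi|_\infty\le13\nu$. $\ \bullet$

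\emph{Proof}. A product of two coordinates is sub-exponential with variance at most $2(16/15)^2$. By Bernstein's inequality, an entry of $E_x$ or $E_y$ exceeds $4\sqrt{\ln p/n}$ in absolute value with probability $O(p^{-3})$. A union bound gives the first two claims. Next,
\[
\xi=E_x\Delta^*\hat\Sigma_y+\Delta^*E_y-E_x+E_y .
\]
Blocks of $\hat\Sigma_y$ have spectral norm at most 2, and $\theta\le1/4$. So the four terms contribute at most $4\nu$, $\nu$, $4\nu$ and $4\nu$. $\ \blacksquare$

\emph{Proof of Theorem 1}. We first prove (ii). We select a set $K$ of $n/m$ nodes and place the false blocks on $K\times\{3\}$. The selection makes $X_K$ nearly singular, so that these blocks are large, while keeping the gradient small elsewhere.

Let $Q$ project onto the orthogonal complement of the columns of $Y_3$. We work on the event that the singular values of $X_3$ and $Y_3$ lie in $[0.9,1.1]$ and
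\begin{equation}\label{prof}
\|XDY^\top Q\|_F^2\ge0.9\|D\|_F^2\quad\text{for all $D$ supported on }S .
\end{equation}
This event depends only on nodes $1,2,3$, and it holds w.h.p.\ by the law of large numbers. The pairs $(X_k,Y_k)$, $k\ge4$, are i.i.d.\ and independent of those nodes. Extend them to an infinite i.i.d.\ sequence of \emph{candidates}.

\emph{Step 1: Selection.} Put $\beta_t=p^{-1/(2m^2(t+1))}$. The harmonic series diverges, so we can fix $r\ge100$, depending only on $m$, with
\begin{equation}\label{beta}
\beta_1\beta_2\cdots\beta_r\le p^{-3}.
\end{equation}
Define $\gamma>0$ by $(4+9r)m\gamma^2=1/4$. We maintain a node set $K$ and a matrix $Z\in\mathbb R^{n\times m}$, with columns in the range of $X_K$, such that
\begin{equation}\label{inv}
X_k^\top Z+Y_k^\top Y_3=0\quad(k\in K).
\end{equation}
Start with $K=\{3\}$ and $Z=-(X_3^+)^\top Y_3^\top Y_3$, so that $\|Z\|\le1.35$.

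The stages are $t=n/m-1,\dots,1$. At stage $t$, let $O\in\mathbb R^{n\times tm}$ be an orthonormal basis of the orthogonal complement of the range of $X_K$, chosen as a function of $X_K$. Examine fresh candidates $k$ in order, computing
\[
\zeta=\sqrt n\,O^\top X_k,\qquad \eta=\sqrt n\,(X_k^\top Z+Y_k^\top Y_3).
\]
Accept the first candidate that passes the following test.
\begin{itemize}
\item For $t>r$: the singular values of $\zeta$ lie in $[\frac12\sqrt{tm},2\sqrt{tm}]$, and $\|\eta\|_F\le\gamma(t/n)^{1/(2m^2)}$.
\item For $t\le r$: $\|\zeta-\beta_t[I_m\ 0]^\top\|_F\le\beta_t/2$ and $\|\eta-\gamma\beta_tI_m\|_F\le\gamma\beta_t/2$.
\end{itemize}
Add it to $K$ and replace $Z$ by $Z-O(\zeta^+)^\top\eta$. This preserves \eqref{inv}.

The increments of $Z$ are mutually orthogonal. Their squared Frobenius norms are at most $4\gamma^2(t/n)^{1/m^2}/(tm)$ for $t>r$, and at most $9m\gamma^2$ for $t\le r$. The sum is at most $(4+9r)m\gamma^2=1/4$. Hence $\|Z\|\le2$ throughout.

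Given the past, $\zeta$ is standard Gaussian, and it is independent of $\eta$ because $O^\top Z=0$. The rows of $\eta$ are i.i.d.\ centered Gaussian with covariance $Z^\top Z+Y_3^\top Y_3$, whose eigenvalues lie in $[0.8,6]$. The acceptance probability is thus at least $c\sqrt{t/n}$ for $t>r$, by \eqref{ds}. For $t\le r$ it is at least $c\beta_t^{m^2(t+1)}=cp^{-1/2}$.

So the number of candidates examined is dominated by a sum of independent geometric variables. This sum has mean at most $C(n+\sqrt p)$ and variance at most $C(n\ln n+p)$. For small $c_m$, Chebyshev's inequality shows that w.h.p.\ only nodes in $[p]$ are examined. At the end, $X_K$ is square and invertible.

Let $Z^{(-k)}$ be the output when candidate $k$ is deleted from the sequence. It is independent of $X_k$, has norm at most 2, and equals $Z$ whenever $k\notin K$. Also, $Z$ is independent of $X_1,X_2$. A Gaussian tail bound and a union bound give, w.h.p.,
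\begin{equation}\label{off}
\|X_k^\top Z\|_F\le4\nu\quad\text{for all }k\in[p]\setminus K .
\end{equation}

\emph{Step 2: The proposed minimizer.} For $D$ supported on $S$, put
\[
U(D)=(X_3+Z-XDY^\top Y_3)(Y_3^\top Y_3)^{-1}.
\]
Let $V(D)$ be supported on $K\times\{3\}$ and equal to $X_K^{-1}U(D)$ there. Then
\begin{equation}\label{Wid}
X(D+V(D))Y^\top=XDY^\top Q+(X_3+Z)Y_3^+ .
\end{equation}
Hence the $(k,3)$ block of $\nabla L(D+V(D))$ is $X_k^\top Z+Y_k^\top Y_3$. By \eqref{inv}, $V(D)$ is the unique minimizer of $V\mapsto L(D+V)$ over matrices supported on $K\times\{3\}$.

By \eqref{prof}, \eqref{Wid} and $\mu\le1/2$, the function
\[
D\mapsto L(D+V(D))+\sum_{g\in S}\rho_\lambda(\|D^{(g)}\|_F)
\]
is strongly convex. From now on $D$ is its minimizer, $U=U(D)$ and $\Delta=D+V(D)$. The gradient of the first term is the restriction of $\nabla L(D+V(D))$ to $S$. By \eqref{Wid}, therefore, $D$ and $U$ are functions of $Z$ and the data of nodes $1,2,3$ alone.

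\emph{Step 3: The gradient.} Assume \eqref{off} and the bounds of Lemma 2. Put $A=D-\Delta^*$ and $\tilde\xi=\nabla L(\Delta^*+V(\Delta^*))$. By \eqref{Wid},
\[
\nabla L(\Delta)=\hat\Sigma_xA\,Y^\top QY+\tilde\xi .
\]
We have $\|\tilde\xi^{(k3)}\|_F\le8\nu$ for all $k$. For $l\ne3$,
\[
\tilde\xi^{(kl)}-\xi^{(kl)}=(\tilde\xi^{(k3)}-\xi^{(k3)})(Y_3^\top Y_3)^{-1}Y_3^\top Y_l ,
\]
which has norm at most $C\nu^2$. So $|\tilde\xi|_\infty\le14\nu$ for large $p$. In block rows 1 and 2, the blocks of $Y^\top QY$ and $\Sigma_y^*$ differ by at most $C\nu$. Therefore
\[
|\nabla L(\Delta)-A\Sigma_y^*|_\infty\le14\nu+C\nu|A|_\infty .
\]
On $S$, the gradient has block norms at most $\lambda$, and $A\Sigma_y^*$ equals $A/(1-\theta^2)$. Since $\lambda\ge30\nu$ and $\nu\to0$, this gives $|A|_\infty/(1-\theta^2)\le1.5\lambda$. In particular $|D|_\infty\le2$. Outside $S$, the blocks of $A\Sigma_y^*$ have norm at most $1.5\theta\lambda$. Thus
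\begin{equation}\label{strict}
\|\nabla L(\Delta)^{(g)}\|_F\le\big(\tfrac38+\tfrac{14}{30}+o(1)\big)\lambda<\lambda\qquad(g\notin S).
\end{equation}

\emph{Step 4: Every false block is large.} We follow the rows $f^\top$ of $X_K^+$ through the selection. When $k$ is accepted, the new rows are those of $\sqrt n\,\zeta^+O^\top$, and each old row changes by
\begin{equation}\label{rows}
f^\top\ \mapsto\ f^\top-(\sqrt n\,f^\top X_k)\,\zeta^+O^\top .
\end{equation}
The two terms are orthogonal, so row norms never decrease. Every row has norm at least $1/2$ when created. A row created at a stage $t\le r$ has norm at least $\sqrt n/2$.

Acceptance depends on a candidate only through $(\zeta,\eta)$. Given the past and the accepted $(\zeta,\eta)$, the $m$ entries of $\sqrt n f^\top X_k$ are therefore independent Gaussians. Each has variance
\begin{equation}\label{var}
\min_{b\in\mathbb R^m}\big(\|f-Zb\|^2+\|Y_3b\|^2\big)\ge\|f\|^2/10 .
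\end{equation}
The inequality holds because $\|f\|\le\|f-Zb\|+3\|Y_3b\|$.

A Gaussian variable $z$ with standard deviation $\sigma$ and any mean satisfies $\mathbb E|z|^{-1/2}\le C\sigma^{-1/2}$. At a stage $t\le r$ we have $\|\zeta\|\le2\beta_t$. By \eqref{rows} and \eqref{var}, such a stage multiplies $\mathbb E\|f\|^{-1/2}$ by at most $C\beta_t^{1/2}$. So just before stage 1, each row created before stage $r$ satisfies
\begin{equation}\label{neg}
\mathbb E\|f\|^{-1/2}\le C(\beta_2\cdots\beta_r)^{1/2}.
\end{equation}

Now let $O,\zeta,\eta,k$ refer to stage 1, and put $w=\zeta^{-1}O^\top Ue_1$. By Step 2, $U$ and $w$ are determined by the past and $(\zeta,\eta)$. We have $O^\top X_3=0$. The final $Z$ satisfies $O^\top Z=-\zeta^{-\top}\eta$, whose singular values are at least $\gamma/3$. On the event of Step 3, $\|XDY^\top Y_3\|\le C\nu$. Hence $\|w\|\ge c/\beta_1$ w.h.p.

In the first column of $X_K^{-1}U$, the last $m$ entries form $\sqrt n\,w$, whose norm then exceeds $\sqrt n$. Each other entry has the form $f^\top Ue_1-(\sqrt n f^\top X_k)w$. By \eqref{var}, when $\|w\|\ge c/\beta_1$, the conditional probability that it lies in $[-\sqrt n,\sqrt n]$ is at most
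\[
\min\{1,\ C\sqrt n\,\beta_1/\|f\|\}\le C(\sqrt n\,\beta_1/\|f\|)^{1/2}.
\]
Sum over the rows, using \eqref{neg} and \eqref{beta} for those created before stage $r$. The total is at most $Cn^{5/4}p^{-3/2}+Crm\beta_1^{1/2}=o(1)$.

Thus w.h.p.\ every block on $K\times\{3\}$ has norm greater than $\sqrt n\ge a\lambda$, and the penalty on these blocks is locally constant. By Step 2, $\Delta$ is a strict local minimizer among matrices supported on $S\cup(K\times\{3\})$. Lemma 1 and \eqref{strict} prove (ii).

For (i), $L_\lambda$ is strongly convex on matrices supported on $S$, by \eqref{prof}. Apply Step 3 to its minimizer there, with $Q$ replaced by $I$ and $\tilde\xi$ by $\xi$, and then apply Lemma 1.

For (iii), \eqref{ds} shows that w.h.p.\ the smallest eigenvalue of the Hessian of $L$ is at least $0.8\cdot0.9^4-o(1)>1/2\ge\mu$. So $L_\lambda$ is strongly convex. $\ \blacksquare$

\section{Technical Lemmas and Proof of Theorem 2}
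Write $\ell=\ln p$ and set
\[
h=\lfloor c_1n/\ell\rfloor,\qquad d=\lfloor c_1n/\ell^4\rfloor,
\]
where $c_1=c_1(m,\kappa)$ is small. The constants in Lemmas 3 and 4 do not depend on $c_1$, while later ones may. Under \eqref{cond}, $d\ge1$.

\emph{Lemma 3}. The following hold for $X$, and likewise for $Y$. Parts (a) and (b) fail with probability at most $Ce^{-cn}$, and part (c) with probability at most $Ce^{-c\delta^2n}$.
\begin{itemize}
\item[(a)] If $|K|\le4h$, the singular values of $X_K$ lie in $[c,C]$.
\item[(b)] If $|K|\le3h$ and $F\in\mathbb R^{m|K|\times m}$, there is $U\in\mathbb R^{n\times m}$ with
\[
X_K^\top U=F,\qquad \|U\|_F\le C\|F\|_F,\qquad \max_{k\notin K}\|X_k^\top U\|_F\le C\sqrt{\ell/n}\,\|F\|_F .
\]
\item[(c)] The $\min\{n,N\}$ singular values of $X$ are at least $c\delta\sqrt{\max\{n,N\}/n}$. $\ \bullet$
\end{itemize}

\emph{Proof}. Parts (a) and (c) follow from \eqref{ds}, with a union bound over $K$ in (a). By \cite[Theorem 1]{RWY}, with probability at least $1-Ce^{-cn}$,
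\[
\|v\|_2\le C\|Xv\|_2+C\sqrt{\ell/n}\,\|v\|_1\quad\text{for all }v\in\mathbb R^N .
\]
Since $\|v_K\|_1\le\sqrt{3mh}\,\|v\|_2$ and $c_1$ is small, we may replace $\|v\|_1$ by $\|v_{K^c}\|_1$ after doubling $C$. By duality, every vector $f$ supported on the nodes $K$ can be written as $X^\top u+z$ with
\[
\|u\|_2\le C\|f\|_2,\qquad z_K=0,\qquad \|z\|_\infty\le C\sqrt{\ell/n}\,\|f\|_2 .
\]
Apply this to each column of $F$ to get (b). $\ \blacksquare$

Part (a), applied on both sides, gives
\begin{equation}\label{sparse}
c\|A\|_F\le\|XAY^\top\|_F\le C\|A\|_F\qquad\text{if }|A|_0\le2h .
\end{equation}
We need such a bound for much larger supports. Call $T\subseteq[p]^2$ \emph{spread} if $|T|\le2dh$ and each row and column contains at most $2d$ elements of $T$. Let $P_I$ and $Q_J$ project onto the orthogonal complements of the ranges of $X_I$ and $Y_J$.

\emph{Lemma 4}. Let $n<N$ and $d\ge1$. With probability at least $1-Ce^{-cn}$,
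\[
c\|A\|_F\le\|P_IXAY^\top Q_J\|_F\le C\|A\|_F
\]
for all $I,J\subseteq[p]$ of size at most $2h$, possibly empty, and all $A$ supported on a spread subset of $I^c\times J^c$. $\ \bullet$

\emph{Proof}. Condition on $X$ satisfying Lemma 3(a). Let $\mathcal N(u)$ be the covering number at radius $u$, in the seminorm $\|XA\|$, of the matrices with spread support and $\|A\|_F=1$. These matrices satisfy $\|XA\|_F\le C$.

Take such an $A$, with support $T$, and put $t=m^2|T|$. For $R\ge1$, keep each scalar entry in $T$ independently with probability
\[
q_{ij}=\min\{1,\ R(A_{ij}^2+1/t)\},
\]
and divide the kept entries by $q_{ij}$. The result $\tilde A$ has mean $A$ and at most $2R$ nonzero entries on average. Each entry of $\tilde A-A$ has variance at most $1/R$ and absolute value at most $\sqrt t/R$.

Let $d_k$ be the number of elements of $T$ in row $k$. The vector $(d_k/(2d))_k$ is a convex combination of indicators of sets of size at most $h$. Hence $\|\sum_kd_kX_kX_k^\top\|\le Cd$. Together with the bound on column counts, this shows that $M=X(\tilde A-A)$ satisfies
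\[
\|\mathbb E MM^\top\|\le Cd/R,\qquad \|\mathbb E M^\top M\|\le Cd/R .
\]
The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} bounds $\mathbb E\|M\|$ by $\sqrt{2v\ln(n+N)}+\frac b3\ln(n+N)$, where $v$ bounds these two norms and $b$ bounds each independent summand. So
\[
\mathbb E\|M\|\le C\big(\sqrt{d\ell/R}+\sqrt{dh}\,\ell/R\big).
\]

For $1/n\le u\le C$, choose $R=C(d\ell/u^2+\sqrt{dh}\,\ell/u)$. Some realization $\tilde A$ then has at most $8R$ nonzero entries and $\|M\|\le u/4$. Its entries are bounded by $N$. Rounding them to a grid of mesh $cN^{-4}$ gives $\ln\mathcal N(u)\le CR\ell$. For $u<1/n$, rounding $A$ itself gives $\ln\mathcal N(u)\le Cdh\ln(N/u)$. Therefore
\begin{equation}\label{dudley}
\int_0^C\sqrt{\ln\mathcal N(u)}\,du\le C\big(\sqrt d\,\ell^2+(dh)^{1/4}\ell\big)\le C\sqrt{c_1n}.
\end{equation}

Now fix $I,J$ and condition also on $Y_J$. Let $\Sigma'$ be the conditional covariance of the nodes $J^c$ given $J$ under $\Sigma_y^*$. Its eigenvalues lie in $[1/\kappa,\kappa]$. Jointly in $A$, the variables $\|P_IXAY^\top Q_J\|_F$ are distributed as $\|M_Az\|$, where $z$ is standard Gaussian and
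\[
M_A=n^{-1/2}I_{n-m|J|}\otimes(P_IXA_{\cdot J^c}\Sigma'^{1/2}).
\]
Here $A_{\cdot J^c}$ consists of the block columns of $A$ outside $J$. Each column $v$ of $A$ involves at most $2d$ nodes, all outside $I$. So $\|P_IXv\|=\min_b\|Xv-X_Ib\|\ge c\|v\|$. For $\|A\|_F=1$ we obtain $c\le\|M_A\|_F\le C$ and $\|M_A\|\le C/\sqrt n$.

We apply \cite[Theorem 3.1]{KMR}. Consider a set of matrices with Frobenius radius $r_F$, spectral-norm radius $r_2$ and Talagrand functional $\gamma_2$ in the spectral norm. That theorem gives
\[
\sup_M\big|\|Mz\|^2-\|M\|_F^2\big|\le C(\gamma_2^2+\gamma_2r_F+r_Fr_2)+u
\]
except with probability $2\exp(-c\min\{u^2/(r_2^2(\gamma_2+r_F)^2),\,u/r_2^2\})$.

By Dudley's bound and \eqref{dudley}, $\gamma_2\le C\sqrt{c_1}$ for our set. Taking $u$ and $c_1$ to be small constants proves the claim for this $I,J$, with failure probability $2e^{-cn}$. There are at most $e^{Cc_1n}$ pairs $I,J$, so a union bound completes the proof. $\ \blacksquare$

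The next lemma is the main step. It bounds the quadratic part of the loss at a stationary point by the number of large blocks, however large those blocks are.

\emph{Lemma 5}. Let $n<N$ and assume the conclusions of Lemmas 3 and 4. Given $A$, put $W=XAY^\top$ and $G=X^\top WY$. Suppose that a set $\mathcal B\subseteq[p]^2$ of size $k$ satisfies
\[
|G|_\infty\le1,\qquad \langle A^{(g)},G^{(g)}\rangle\le-\tfrac16\|A^{(g)}\|_F\quad(g\notin\mathcal B).
\]
Then $\|W\|_F^2\le CHk$. $\ \bullet$

\emph{Proof}. Lemma 3(c) and $|G|_\infty\le1$ give, for all nodes $i,j$,
\begin{equation}\label{quot}
\|WY_j\|_F^2\le Cn/\delta^2,\qquad \|W^\top X_i\|_F^2\le Cn/\delta^2,\qquad \|W\|_F^2\le Cn^2/\delta^4 .
\end{equation}
Let $c_2\le1$ be a small constant. If $k>c_2\delta^2dh/\ell$, the last bound proves the lemma, since $dh\ge cn^2/\ell^5$. So assume $k\le c_2\delta^2dh/\ell$.

\emph{Step 1: Partition.} Let $I$ and $J$ be the sets of rows and of columns that contain more than $h$ elements of $\mathcal B$. Then $|I|,|J|\le k/h\le h$. Put
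\[
\mathcal B'=\mathcal B\cup(I\times[p])\cup([p]\times J),\qquad \bar G=G_{\mathcal B'},\qquad b=|A_{(\mathcal B')^c}|_1 .
\]
By hypothesis,
\begin{equation}\label{start}
\|W\|_F^2=\langle A,G\rangle\le\langle A,\bar G\rangle-b/6 .
\end{equation}
Let $I_1$ consist of the rows that contain more than $d$ elements of $\mathcal B$ or contribute more than $b/h$ to $b$. Define the column set $J_1$ in the same way. Then $I\subseteq I_1$, $J\subseteq J_1$ and $|I_1|,|J_1|\le k/d+h\le2h$.

Let $T$ consist of the positions in $I_1^c\times J_1^c$ that lie in $\mathcal B$ or have $\|A^{(g)}\|_F>b/(dh)$. This set is spread. Put $\mathcal R=(I_1^c\times J_1^c)\setminus T$. We claim that
\begin{equation}\label{tail}
\|XA_{\mathcal R}Y^\top\|_F\le Cb/\sqrt{dh}.
\end{equation}
This is trivial if $b=0$. Otherwise the numbers $dh\|A^{(g)}\|_F/b$, $g\in\mathcal R$, lie in $[0,1]$. Their row and column sums are at most $d$, and their total is at most $dh$. These are network flow constraints with integer capacities, so they define an integral polytope. Hence $A_{\mathcal R}$ is a convex combination of matrices with spread support and Frobenius norm at most $b/\sqrt{dh}$. Lemma 4 gives \eqref{tail}.

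\emph{Step 2: Matching $\bar G$ on the selected rows and columns.} For $j\in J$, put $U_j=WY_j$. Then $X^\top U_j$ is block column $j$ of $\bar G$.

For $j\in J_1\setminus J$, that column has at most $2h$ nonzero blocks. Apply Lemma 3(b) on the node set $I_1\cup\{i:(i,j)\in\mathcal B\}$, which has size at most $3h$. We obtain $U_j$ with $X_i^\top U_j=\bar G^{(ij)}$ on this set. For all other $i$, we have $(i,j)\notin\mathcal B'$ and
\[
\|X_i^\top U_j\|_F\le C\sqrt{2h\ell/n}\le1/12,
\]
because $c_1$ is small. By \eqref{quot} and Lemma 3(b), $U=[U_j]_{j\in J_1}$ satisfies
\[
\|U\|_F^2\le C\big(|J|n/\delta^2+|I||J_1|+k\big)\le Ck\ell/\delta^2 .
\]
Treat the rows in the same way, using $Y$, to obtain $V=[V_i]_{i\in I_1}$ with the same norm bound. Both $X_{I_1}^\top U$ and $V^\top Y_{J_1}$ equal the $I_1\times J_1$ submatrix of $\bar G$. Consequently
\[
W_0=UY_{J_1}^++(X_{I_1}^+)^\top V^\top Q_{J_1}
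\]
satisfies $W_0Y_{J_1}=U$, $X_{I_1}^\top W_0=V^\top$ and $\|W_0\|_F^2\le Ck\ell/\delta^2$.

\emph{Step 3: Matching $\bar G$ on $T$.} By the upper bound in Lemma 4 and duality,
\[
\|(\bar G-X^\top W_0Y)_T\|_F\le\sqrt k+C\|W_0\|_F .
\]
By the lower bound, the map $W_1\mapsto(X^\top P_{I_1}W_1Q_{J_1}Y)_T$ is onto the matrices supported on $T$, with a right inverse of norm at most $C$. So we can choose $W'=W_0+P_{I_1}W_1Q_{J_1}$ such that $G'=X^\top W'Y$ equals $\bar G$ on $T$ and
\[
\|W'\|_F^2\le Ck\ell/\delta^2\le Cc_2dh .
\]
The added term changes nothing in the rows $I_1$ or the columns $J_1$.

Thus $G'-\bar G$ vanishes on $\mathcal B'\cup T$. Its other blocks in those rows and columns have norm at most $1/12$. On the remaining set $\mathcal R$ it equals $G'$. By \eqref{tail}, for small $c_2$,
\[
\langle A,\bar G\rangle\le\langle W,W'\rangle+\frac b{12}+\frac{Cb\|W'\|_F}{\sqrt{dh}}\le\|W\|_F\|W'\|_F+\frac b6 .
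\]
With \eqref{start}, this yields $\|W\|_F^2\le\|W'\|_F^2\le Ck\ell/\delta^2\le CHk$. $\ \blacksquare$

We also use a counting bound that follows from \eqref{sparse}. If $G=X^\top WY$, then $\|G_T\|_F\le C\|W\|_F$ whenever $|T|\le h$. Hence
\begin{equation}\label{count}
\min\big\{h,\ \#\{g:\|G^{(g)}\|_F\ge\lambda/4\}\big\}\le C\|W\|_F^2/\lambda^2 .
\end{equation}
The next lemma is a version of the sparse convexity argument of \cite{ZZ}. It allows $n=N$.

\emph{Lemma 6}. Assume \eqref{sparse}, $2|\xi|_\infty\le\lambda\le c\epsilon$ and $h\ge Cs$. Then the log-sum objective has a strict local minimizer $\hat\Delta$ with $|\hat\Delta|_0\le Cs$ and $\|\hat\Delta-\Delta^*\|_F\le C\lambda\sqrt s$. It is the only stationary point with at most $h$ nonzero blocks. $\ \bullet$

\emph{Proof}. Since $\mu=\lambda/\epsilon$ is small, $L_\lambda$ is strongly convex on every support of size at most $2h$. So there is at most one stationary point with $|\Delta|_0\le h$. Also, $L_\lambda$ attains its minimum over $\{|\Delta|_0\le h\}$ at some $\hat\Delta$.

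Put $A=\hat\Delta-\Delta^*$, $W=XAY^\top$ and $G=X^\top WY$, so that $\nabla L(\hat\Delta)=G+\xi$. From $L_\lambda(\hat\Delta)\le L_\lambda(\Delta^*)$ and $\rho_\lambda(u)\ge\lambda u-\mu u^2/2$ we get
\[
\tfrac12\|W\|_F^2-\tfrac\mu2\|A\|_F^2\le\tfrac32\lambda|A_S|_1\le\tfrac32\lambda\sqrt s\,\|A\|_F .
\]
By \eqref{sparse}, $\|A\|_F$ and $\|W\|_F$ are at most $C\lambda\sqrt s$. By this and \eqref{count}, the set
\[
T=S\cup\{g:\|A^{(g)}\|_F>\epsilon/3\}\cup\{g:\|G^{(g)}\|_F\ge\lambda/4\}
\]
has size at most $Cs\le h$.

Outside $T$, the gradient has block norms less than $3\lambda/4=\rho_\lambda'(\epsilon/3)$. Every nonzero block of $\hat\Delta$ satisfies \eqref{kkt}, so $\hat\Delta$ vanishes outside $T$. It is therefore the strict minimizer among matrices supported on $T$, and Lemma 1 applies. $\ \blacksquare$

\emph{Proof of Theorem 2}. Take $\hat\Delta$ from Lemma 6. If $n>N$, Lemma 3(c) bounds the Hessian of $L$ below by $c\delta^4$, which exceeds $\mu$ by \eqref{cond}. Then $L_\lambda$ is strongly convex and has no other stationary point.

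Let $n<N$, and let $\Delta$ be stationary with $\psi(\Delta)\ge0$. By Lemma 6, parts (i) and (ii) follow once we show that $|\Delta|_0\le h$. Put $A=\Delta-\Delta^*$, define $W,G$ as before, and let
\[
\mathcal B=S\cup\{g:\|\Delta^{(g)}\|_F>\epsilon/3\},\qquad k=|\mathcal B| .
\]
Since $G=\nabla L(\Delta)-\xi$, we have $|G|_\infty\le3\lambda/2$. For $g\notin\mathcal B$, \eqref{kkt} gives
\begin{equation}\label{sign}
\langle A^{(g)},G^{(g)}\rangle\le-\tfrac\lambda4\|A^{(g)}\|_F .
\end{equation}
Lemma 5, applied to $2A/(3\lambda)$, gives $\|W\|_F^2\le CHk\lambda^2$. On the other hand, $\psi(\Delta)\ge0$ and \eqref{sparse} imply
\[
\frac{\lambda\epsilon(k-s)}{16}\le\|X\Delta Y^\top\|_F^2\le2\|W\|_F^2+C\|\Delta^*\|_F^2 .
\]
By the first condition in \eqref{cond}, $2\|W\|_F^2\le\lambda\epsilon k/32$. Hence
\[
k\le2s+C\|\Delta^*\|_F^2/(\lambda\epsilon).
\]
By the second condition in \eqref{cond}, both $k$ and the right side of \eqref{count} are at most $h/2$. By \eqref{sign}, every nonzero block of $\Delta$ outside $\mathcal B$ has $\|G^{(g)}\|_F\ge\lambda/4$. Thus $|\Delta|_0\le h$.

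It remains to bound $\xi$. Since $(\Sigma_x^*\Delta^*+I)\Sigma_y^*=\Sigma_x^*$,
\[
\xi=(\hat\Sigma_x-\Sigma_x^*)(\Delta^*\hat\Sigma_y-I)+(\Sigma_x^*\Delta^*+I)(\hat\Sigma_y-\Sigma_y^*).
\]
The matrix $\Delta^*$ has norm at most $\kappa$ and involves at most $s\le h$ nodes. By Lemma 3(a), the columns of $\Delta^*\hat\Sigma_y-I$ have bounded norm. So each scalar entry of either term has the form $u^\top(\hat\Sigma-\Sigma^*)v$, with $u,v$ of bounded norm and independent of that sample. Bernstein's inequality and a union bound give $|\xi|_\infty\le C\sqrt{\ell/n}$ with probability at least $1-C/p$. $\ \blacksquare$

\section{Proof of Theorem 3}
Put $B=\hat\Sigma_x-\hat\Sigma_y$. For $T\subseteq[p]^2$, let $\mathcal K_T$ be the space of matrices $D$ supported on $T$ with $XDY^\top=0$.

\emph{Lemma 7}. Almost surely, $B$ is not orthogonal to any nonzero space $\mathcal K_T$. $\ \bullet$

\emph{Proof}. Fix $T$. Also fix $X,Y$ with nonzero scalar columns $x_j,y_j$, and suppose that $\mathcal K_T\ne\{0\}$. There is $D\in\mathcal K_T$ with $XD\ne0$ or $YD^\top\ne0$. Indeed, if a nonzero $D\in\mathcal K_T$ has $XD=0$, keep just one of its nonzero columns.

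Replace $(X,Y)$ by $(M_1X\Lambda,M_2Y)$, where $M_1,M_2,\Lambda$ are invertible and $\Lambda$ is diagonal. The space $\mathcal K_T$ becomes $\Lambda^{-1}\mathcal K_T$. The inner product of $\Lambda^{-1}D$ with the new $B$ is
\[
\sum_j\Lambda_{jj}(XDe_j)^\top M_1^\top M_1x_j-\sum_j\Lambda_{jj}^{-1}(YD^\top e_j)^\top M_2^\top M_2y_j .
\]
For nonzero vectors $u,v$, the polynomial $u^\top M^\top Mv$ in $M$ is not identically zero. So the displayed function is nonzero for almost all $(M_1,M_2,\Lambda)$.

Let $\mathcal E_T$ be the set of pairs $(X,Y)$ for which $\mathcal K_T$ is nonzero and orthogonal to $B$. By Fubini's theorem, the preimage of $\mathcal E_T$ under one of these invertible linear maps is Lebesgue null. Hence $\mathcal E_T$ is null. The data have a density, and there are finitely many $T$. $\ \blacksquare$

\emph{Proof of Theorem 3(i)}. Since $n<N$, Lemma 7 gives $D$ with $XDY^\top=0$ and $\langle D,B\rangle>0$. Then $L_\lambda(tD)=-t\langle D,B\rangle+O(\ln t)\to-\infty$ as $t\to\infty$.

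For the second claim we use the mountain pass theorem for locally Lipschitz functions \cite{Chang}. In finite dimensions it says the following. Suppose that a function has a strict local minimizer and takes a smaller value somewhere. Suppose also that every sequence with generalized gradients tending to zero is bounded. Then there is a critical point whose value exceeds that of the local minimizer. Since $L_\lambda$ is a $C^1$ function plus $\lambda|\Delta|_1$, its critical points are the stationary points of Sec.\ II.

Suppose that an unbounded sequence $\Delta_j$ has generalized gradients tending to zero. Pass to a subsequence along which each block either stays bounded or diverges in norm. Let $T$ be the nonempty set of divergent blocks.

Subgradients of the penalty are bounded, so $\hat\Sigma_x\Delta_j\hat\Sigma_y$ is bounded. Any limit point of $\Delta_j/\|\Delta_j\|_F$ is therefore a nonzero element of $\mathcal K_T$. Since $\rho_\lambda'(u)\to0$ as $u\to\infty$, we also have $(\hat\Sigma_x\Delta_j\hat\Sigma_y-B)_T\to0$. Taking the inner product with any $D\in\mathcal K_T$ gives $\langle D,B\rangle=0$. This contradicts Lemma 7. $\ \blacksquare$

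\emph{Proof of Theorem 3(ii)}. Put $j=n-N+1$. The hypotheses imply $\lambda\to0$ and $n/N\to1$. By Lemmas 2, 3(a) and 6, w.h.p.\ there is a local minimizer $\hat\Delta$ with a bounded number of nonzero blocks, each of bounded norm. So $L_\lambda(\hat\Delta)\ge-C$.

Both sample covariances are invertible almost surely. Hence $L_\lambda$ is coercive and has a global minimizer. It suffices to show that $L_\lambda(\Delta^\circ)\to-\infty$ in probability for $\Delta^\circ=\hat\Sigma_y^{-1}-\hat\Sigma_x^{-1}$.

For a fixed nonzero vector $v$, the ratio $n\,v^\top\Sigma^{-1}v/(v^\top\hat\Sigma^{-1}v)$ has the $\chi^2_j$ law. Applying this to coordinate vectors shows that w.h.p.\ all entries of $\Delta^\circ$ are at most $n^6$ in absolute value. The penalty at $\Delta^\circ$ is then at most $Cp^2\lambda\ln p$. The loss is
\[
L(\Delta^\circ)=N-\tfrac12\operatorname{tr}(\hat\Sigma_x^{-1}\hat\Sigma_y)-\tfrac12\operatorname{tr}(\hat\Sigma_y^{-1}\hat\Sigma_x).
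\]

W.h.p.\ every row of $Y$ has squared norm at least $1/2$. Apply the same distributional fact to these rows, which are independent of $X$. This gives variables $\chi_1,\dots,\chi_n$, each with the $\chi^2_j$ law, such that
\[
\operatorname{tr}(\hat\Sigma_x^{-1}\hat\Sigma_y)\ge\frac n2\sum_{t=1}^n\frac1{\chi_t}\ge\frac{n^3}{2\sum_t\chi_t}.
\]
Let $\omega=(j\lambda\ln p)^{-1/2}$, which tends to infinity. By Markov's inequality, $\sum_t\chi_t\le\omega nj$ w.h.p. The trace is then at least $\frac12\omega n^2\lambda\ln p$. This dominates both the penalty and $N$, because $n\lambda\to\infty$. $\ \blacksquare$

\begin{thebibliography}{99}
\bibitem{ZCL} S.D.\ Zhao, T.T.\ Cai and H.\ Li, ``Direct estimation of differential networks,'' \emph{Biometrika}, vol.\ 101, 2014.
\bibitem{Yuan} H.\ Yuan, R.\ Xi, C.\ Chen and M.\ Deng, ``Differential network analysis via lasso penalized D-trace loss,'' \emph{Biometrika}, vol.\ 104, 2017.
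\bibitem{Jiang} B.\ Jiang, X.\ Wang and C.\ Leng, ``A direct approach for sparse quadratic discriminant analysis,'' \emph{J.\ Machine Learning Research}, vol.\ 19, 2018.
\bibitem{T24} J.K.\ Tugnait, ``Learning high-dimensional differential graphs from multi-attribute data,'' \emph{IEEE Trans.\ Signal Process.}, vol.\ 72, 2024.
\bibitem{T25} J.K.\ Tugnait, ``Learning multi-attribute differential graphs with non-convex penalties,'' arXiv:2505.09748, 2025.
\bibitem{FL} J.\ Fan and R.\ Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J.\ American Statistical Assoc.}, vol.\ 96, 2001.
\bibitem{CWB} E.J.\ Cand\`es, M.B.\ Wakin and S.P.\ Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J.\ Fourier Anal.\ Appl.}, vol.\ 14, 2008.
\bibitem{XG} P.\ Xu and Q.\ Gu, ``Semiparametric differential graph models,'' in \emph{Proc.\ NIPS}, 2016.
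\bibitem{LW15} P.-L.\ Loh and M.J.\ Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J.\ Machine Learning Research}, vol.\ 16, 2015.
\bibitem{LW17} P.-L.\ Loh and M.J.\ Wainwright, ``Support recovery without incoherence: A case for nonconvex regularization,'' \emph{Ann.\ Statist.}, vol.\ 45, 2017.
\bibitem{ZZ} C.-H.\ Zhang and T.\ Zhang, ``A general theory of concave regularization for high-dimensional sparse estimation problems,'' \emph{Statistical Science}, vol.\ 27, 2012.
\bibitem{WKL} L.\ Wang, Y.\ Kim and R.\ Li, ``Calibrating nonconvex penalized regression in ultra-high dimension,'' \emph{Ann.\ Statist.}, vol.\ 41, 2013.
\bibitem{FXZ} J.\ Fan, L.\ Xue and H.\ Zou, ``Strong oracle optimality of folded concave penalized estimation,'' \emph{Ann.\ Statist.}, vol.\ 42, 2014.
\bibitem{FZ} L.\ Feng and C.-H.\ Zhang, ``Sorted concave penalized regression,'' \emph{Ann.\ Statist.}, vol.\ 47, 2019.
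\bibitem{LYLY} H.\ Liu, T.\ Yao, R.\ Li and Y.\ Ye, ``Folded concave penalized sparse linear regression: Sparsity, statistical performance, and algorithmic theory for local solutions,'' \emph{Math.\ Programming}, vol.\ 166, 2017.
\bibitem{ZWJ} Y.\ Zhang, M.J.\ Wainwright and M.I.\ Jordan, ``Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators,'' \emph{Electronic J.\ Statistics}, vol.\ 11, 2017.
\bibitem{YDS} S.\ Yu, M.\ Drton and A.\ Shojaie, ``Generalized score matching for non-negative data,'' \emph{J.\ Machine Learning Research}, vol.\ 20, 2019.
\bibitem{RWRY} P.\ Ravikumar, M.J.\ Wainwright, G.\ Raskutti and B.\ Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electronic J.\ Statistics}, vol.\ 5, 2011.
\bibitem{Woj} P.\ Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' \emph{Found.\ Comput.\ Math.}, vol.\ 10, 2010.
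\bibitem{AM} D.\ Achlioptas and F.\ McSherry, ``Fast computation of low-rank matrix approximations,'' \emph{J.\ ACM}, vol.\ 54, 2007.
\bibitem{DSBN} G.\ Dasarathy, P.\ Shah, B.N.\ Bhaskar and R.\ Nowak, ``Sketching sparse matrices,'' arXiv:1303.6544, 2013.
\bibitem{DSW} I.\ Dinur, M.\ Sudan and A.\ Wigderson, ``Robust local testability of tensor products of LDPC codes,'' in \emph{Proc.\ APPROX-RANDOM}, 2006.
\bibitem{DS} K.R.\ Davidson and S.J.\ Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.\ 1, 2001.
\bibitem{RWY} G.\ Raskutti, M.J.\ Wainwright and B.\ Yu, ``Restricted eigenvalue properties for correlated Gaussian designs,'' \emph{J.\ Machine Learning Research}, vol.\ 11, 2010.
\bibitem{Tropp} J.A.\ Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Foundations and Trends in Machine Learning}, vol.\ 8, 2015.
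\bibitem{KMR} F.\ Krahmer, S.\ Mendelson and H.\ Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm.\ Pure Appl.\ Math.}, vol.\ 67, 2014.
\bibitem{Chang} K.-C.\ Chang, ``Variational methods for non-differentiable functionals and their applications to partial differential equations,'' \emph{J.\ Math.\ Anal.\ Appl.}, vol.\ 80, 1981.
\end{thebibliography}
\end{document}
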